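\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KEP}{\textsc{Kidney Exchange}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cS}{\mathcal S}

\title{Kidney Exchange in Deterministic $O^*((2+\eps)^t)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kidney Exchange asks for disjoint cycles and altruist-initiated chains, of capped lengths, that together provide at least $t$ transplants. Earlier algorithms take $O^*(4^t)$ randomized time and $O^*(4^{t+o(t)})$ deterministic time. For every fixed $\eps>0$ and arbitrary caps, we solve the problem deterministically in time
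\[
 (2+\eps)^t\,n^{O_\eps(1)},
\]
where the degree of the polynomial depends on $\eps$. The base thus comes arbitrarily close to that of Nederlof's deterministic algorithm for Directed $k$-Path, which is a special case.

The difficulty is that cycles cannot be truncated, so the smallest solution may exceed the target by a wide margin. Our main tool is a covering theorem: if a few long paths are cut into many blocks, and the connections between the blocks expand, then almost all blocks can be covered by disjoint cycles that are each short relative to the whole. It follows that a minimum solution of size between $(1+\eps)t$ and $2t$ has a sparse cut. We use such cuts to reconstruct the solution in pieces of at most $(1+\eps)t$ vertices.

For additive arc utilities, a best packing with exactly $t$ transplants can be found in $2^{t+o(t)}n^{O(1)}$ time. A packing that maximizes first the number $\tau$ of transplants and then the utility can be found in $(2+\eps)^\tau n^{O_\eps(1)}$ time.
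\end{abstract}
\noindent\textbf{Keywords:} kidney exchange, parameterized algorithms, directed cycles, expanders, representative sets.

\section{Introduction}

A kidney exchange program selects vertex-disjoint cycles and chains in a directed compatibility graph. Chains start at altruistic donors, and both kinds of component have a length cap. For the question whether $t$ transplants are achievable, H\'ebert-Johnson et al.\ obtained a randomized $O^*(4^t)$ algorithm \cite{HJ}, and Nguyen recently obtained a deterministic $O^*(4^{t+o(t)})$ algorithm \cite{Nguyen}. We halve the exponent, up to an arbitrarily small loss: for every fixed $\eps>0$, the problem can be solved deterministically in time
\begin{equation}
 (2+\eps)^t\,n^{O_\eps(1)}.
\end{equation}
The degree of the polynomial depends on $\eps$ and is very large, so the improvement concerns the exponential base only.

The base $4$ arises because the earlier algorithms keep up to $2t$ vertices distinct, at a cost of a factor $2$ each. Some of these vertices are altruists, and those are easy to avoid tracking. The real obstacle is \emph{overshoot}. The smallest solution may consist of two cycles of length $t-1$, or of one cycle much longer than $t$.

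We turn overshoot into a structural assumption. If the smallest solution has size $T>(1+\eps)t$, then no feasible packing has size in $[t,T)$. For $T>2t$, a flow-rounding argument shows that the solution is a cycle whose three thirds can be found independently. For $T\le2t$, we cut the solution into blocks and consider the short paths of the graph that run between them. If these paths formed an expander, we could rewire almost the whole solution into cycles of length at most $\eps t$. Some of those cycles would form a packing of size in $[t,T)$. Hence there is a sparse cut, and one side of it can be computed by itself after forbidding a small set of vertices.

\paragraph{Contributions.}
We prove: (i) the deterministic bound $(2+\eps)^tn^{O_\eps(1)}$ (Theorem~\ref{thm:main}); (ii) the covering theorem behind it, which needs only weak expansion of large sets of blocks (Theorem~\ref{thm:cover}); and (iii) the corresponding bounds for additive utilities, at exact or maximum cardinality (Theorem~\ref{thm:exact} and Corollary~\ref{cor:lex}).

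\paragraph{Context and organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} states the tools we import. Section~\ref{sec:ends} treats the cases $T\le(1+\eps)t$ and $T>2t$. Section~\ref{sec:cover} proves the covering theorem, Section~\ref{sec:sep} applies it to the remaining case, and Section~\ref{sec:main} assembles the algorithm. Two routine proofs are in Appendices~\ref{app:exact} and~\ref{app:routing}.

\section{Related Work}\label{sec:related}

\paragraph{Parameterized Kidney Exchange.}
Maiti and Dey showed that the problem is fixed-parameter tractable in $t$ \cite{MD}. The deterministic base was then lowered to $14.34$ by H\'ebert-Johnson et al.\ \cite{HJ}, to $6.855$ by Tian and Xiao \cite{TX}, and to $4$ by Nguyen \cite{Nguyen}. Nguyen's algorithm, the closest predecessor of ours, runs the recurrence of Tian and Xiao inside Nederlof's Dynamic Representative Sets \cite{Nederlof} with budget $2t$. Banik et al.\ stated a bound with base $4e$ \cite{Banik}. Tian and Xiao pointed out that its analysis overlooks solutions with up to $2t-2$ vertices, and that the same solutions account for the randomized base $4$. Banik et al.\ also record that Directed $k$-Path is the special case with one altruist and no admissible cycles.

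\paragraph{Representative sets and long cycles.}
We use Nederlof's data structure and the lopsided universal families of Fomin et al.\ \cite{FLPS} as black boxes. The latter derandomize a form of random separation \cite{CCC}. Processing altruists in sorted order is borrowed from algorithms for multidimensional matching \cite{Chen,Goyal}. Nguyen handles a long cycle by extending Zehavi's algorithm for Long Directed Cycle \cite{Zehavi}, at base $4$. We bypass that problem, because for us any feasible packing may replace the long cycle.

\paragraph{Cycles in expanders.}
Results on cycle factors in digraphs such as \cite{LP,MT} assume large degrees. Our covering theorem instead assumes a given cover by few paths, and it allows bounded degree. Its proof uses two standard ideas: pruning an expander after vertex deletions (see \cite{Kriv}), and setting aside a reservoir for closing paths into cycles \cite{RRS}.

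\paragraph{Weighted Kidney Exchange.}
Additive utilities are a classical objective \cite{BMR}. The exact-cardinality and cardinality-first problems considered here were solved with base $4$ in \cite{Nguyen}.

\section{Preliminaries}\label{sec:prelim}

An instance of \KEP{} consists of a loopless digraph $G=(V,A)$ on $n$ vertices, a set $B\subseteq V$ of \emph{altruists}, caps $\ell_p,\ell_c$, and a target $t$. No arc enters $B$, and we may assume $1\le t\le n$. Paths and cycles are directed and simple, and $\len$ counts arcs. A \emph{chain} is a path of positive length that starts in $B$. A \emph{feasible packing} is a family of vertex-disjoint chains of length at most $\ell_p$ and cycles of length at most $\ell_c$. Its \emph{size} is its total length. A \emph{solution} is a feasible packing of size at least $t$.

Throughout, $T$ denotes the minimum size of a solution, when one exists. The notation $O_\eps(\cdot)$ hides constants that depend only on $\eps$. For fixed $\eps$, the notation $O^*(\cdot)$ hides a polynomial in the input size.

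\paragraph{Weighted variant.}
Here every arc $e$ has a utility $w(e)\in\mathbb Z_{\ge0}$ that fits in a machine word. The utility of a packing is the sum over its arcs.

\subsection{Dynamic Representative Sets and universal families}

\begin{theorem}[Nederlof {\cite[Theorem 1.2]{Nederlof}}]\label{thm:drs}
Let $\Delta$ be an acyclic digraph in which every arc has a nonnegative word-size cost and at most one label from $V$. Given two nodes of $\Delta$ and an integer $k$, one can find a cheapest path between them that carries exactly $k$ labels, all distinct, or decide that there is none, in deterministic time $2^{k+O(\sqrt k\log^2k)}(|\Delta|+n)^{O(1)}$.
\end{theorem}

This is Nederlof's algorithm for skewed multilinear monomial summation over the min-plus semiring, applied to the circuit that sums over the paths of $\Delta$. A path is recovered by deleting arcs one at a time.

\begin{theorem}[Fomin et al.\ {\cite[Section 4]{FLPS}}]\label{thm:lop}
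Given $x$ and $y$, one can construct a family $\mathcal U_{x,y}$ of subsets of $V$ with the following property. For all disjoint $S,D\subseteq V$ with $|S|\le x$ and $|D|\le y$, some $U\in\mathcal U_{x,y}$ contains $S$ and avoids $D$. The size of the family and its deterministic construction time are at most $\binom{x+y}{x}2^{o(x+y)}n^{O(1)}$.
\end{theorem}

\subsection{Rounding closed walks}

Suppose that some closed walks are given nonnegative coefficients. The \emph{load} $\ld(v)$ is the sum of the coefficients of the walks through $v$, counted with multiplicity.

\begin{lemma}[Rounding]\label{lem:round}
Let the vertices of a loopless digraph have nonnegative weights $\wt(v)$. One vertex $\star$, of weight zero, may be distinguished. If $\ld(v)\le\rho$ for every $v\ne\star$, then the union of the walks contains cycles, pairwise disjoint except at $\star$, of total weight at least $\rho^{-1}\sum_v\wt(v)\ld(v)$.
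\end{lemma}

\begin{proof}
In the union of the walks, split each $v\ne\star$ into an arc of capacity one and profit $\wt(v)$. The walks, scaled by $1/\rho$, form a feasible circulation with the stated profit. Some circulation of maximum profit is integral \cite{Schrijver}, and it decomposes into the required cycles.
\end{proof}

\section{Small Solutions and Long Cycles}\label{sec:ends}

We first dispose of the two extreme ranges of $T$. Solutions of size close to $t$ are found by an exact-size search.

\begin{theorem}[Exact size]\label{thm:exact}
Given $k$, one can find a feasible packing of size exactly $k$ with maximum utility, or decide that there is none, in deterministic time $2^{k+O(\sqrt k\log^2k)}n^{O(1)}$.
\end{theorem}

The proof, in Appendix~\ref{app:exact}, builds the chains in increasing order of their altruists, so that only the $k$ recipients need labels. When $T$ exceeds $t$, a minimum solution has a restricted shape.

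\begin{lemma}[Shape of a minimum solution]\label{lem:shape}
If $T>t$, then a minimum solution consists of cycles, each of length greater than $T-t$. If $T>2t$, it is a single cycle.
\end{lemma}

\begin{proof}
Removing the last arc of a chain, or a cycle of length at most $T-t$, would leave a smaller solution. If there are at least two cycles, then $T>2(T-t)$, so $T<2t$.
\end{proof}

\begin{lemma}[Long cycle]\label{lem:long}
There is a deterministic $2^{t+O(\sqrt t\log^2t)}n^{O(1)}$-time algorithm that finds a solution in every yes-instance with $T>2t$.
\end{lemma}

\begin{proof}
A minimum solution is a cycle $C$ of length $T\le\ell_c$. We claim:
\begin{itemize}
\item[$(*)$] If $P$ is a path from $x$ to $y\ne x$, $P'$ is a path from $y$ to $x$, and $2t\le\len(P)+\len(P')\le T$, then $P\cup P'$ is a cycle of length exactly $T$.
\end{itemize}
The closed walk $PP'$ has load at most $2$. By Lemma~\ref{lem:round} with unit weights, it contains disjoint cycles of total length at least $t$. These cycles have at most $T\le\ell_c$ vertices altogether, so they form a solution, and hence they have exactly $T$ vertices. Thus the walk has length $T$ and repeats no vertex. This proves $(*)$.

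Cut $C$ into three paths of lengths $\lfloor T/3\rfloor$ or $\lceil T/3\rceil$. By $(*)$, replacing one of them by any path with the same ends and length gives another cycle of length $T$. We may therefore replace all three in turn, and it suffices to find three such paths independently.

If $T\le3t$, the lengths are at most $t$, and we apply Theorem~\ref{thm:drs} to a layered copy of $G$. If $T>3t$, any two of the paths have total length at least $\lfloor2T/3\rfloor\ge2t$. By $(*)$ the third is a shortest path between its ends, so breadth-first search finds a replacement. The algorithm tries all values of $T$, the three cut vertices and the three lengths. It outputs the resulting closed walk if that walk is a solution.
\end{proof}

\section{Short Cycles in Expanding Block Digraphs}\label{sec:cover}

This section is purely combinatorial.

\begin{definition}[Block digraph]
An \emph{$M$-block digraph} $H$ is the union of:
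\begin{enumerate}
\item $M$ vertex-disjoint nonempty paths, called \emph{blocks} and indexed by $\mathbb Z_M$;
\item an arc from the last vertex of block $a$ to the first vertex of block $a+1$, for every $a$ outside a set of exceptional blocks called \emph{breaks};
\item internally vertex-disjoint paths, called \emph{jumps}. Each leads from a vertex of one block to a vertex of another and has no internal vertex in a block. There is at most one jump per ordered pair of blocks.
\end{enumerate}
A jump that coincides with an arc from item 2 is treated as a parallel arc. The \emph{jump digraph} $J$ has vertex set $\mathbb Z_M$ and an arc $(a,b)$ for each jump from $a$ to $b$.
\end{definition}

A digraph on $M$ vertices is a \emph{$(\gamma,\delta)$-expander} if every vertex set $X$ with $\delta M\le|X|\le M/2$ has at least $\gamma|X|$ out-neighbors outside $X$ and at least $\gamma|X|$ in-neighbors outside $X$.

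\begin{theorem}[Short-cycle cover]\label{thm:cover}
For all $\xi,\gamma\in(0,1]$ there is $\delta>0$ such that for every $p$ there is $M_0$ with the following property. Let $H$ be an $M$-block digraph with $M\ge M_0$ and at most $p$ breaks, whose jump digraph is a $(\gamma,\delta)$-expander. Then $H$ has vertex-disjoint cycles that together contain at least $(1-\xi)M$ whole blocks and that each meet at most $\xi M$ blocks.
\end{theorem}

It is important that $\delta$ does not depend on $p$. The proof has three stages. We first reserve a small \emph{hub} that can close up many paths simultaneously. We then cover almost everything outside the hub by cycles of uncontrolled length. Finally we cut the long cycles, in boundedly many rounds, into shorter paths that start and end at the hub.

Put
\begin{equation}
 \alpha=\frac{\xi}{16},\quad \eta=\frac{\gamma\alpha}{4},\quad
 \delta=\frac{\gamma\eta}{200},\quad g=\Bigl\lceil\frac{64}{\gamma}\Bigr\rceil,\quad
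 K=\lceil M^{1/10}\rceil,\quad u=\Bigl\lfloor\frac MK\Bigr\rfloor .
\end{equation}
In the rest of the section $\xi,\gamma,p$ are fixed and $M$ is sufficiently large. Asymptotic notation refers to $M\to\infty$ and is uniform in $H$. Note that $Ku\le M$ and $Ku=(1-o(1))M$.

\subsection{Routing}

A path of $J$ need not correspond to a path of $H$, since a jump may enter a block after the point where the next jump leaves it. We therefore use the \emph{step digraph} $\Gamma$ on $\mathbb Z_M$, which has an arc $(a,b+1)$ whenever $b=a$ or $(a,b)$ is an arc of $J$. The out-neighbors of a set $X$ in $\Gamma$ form the set $(X\cup N_J^+(X))+1$, and its in-neighbors form the set $(X-1)\cup N_J^-(X-1)$. Hence $\Gamma$ is also a $(\gamma,\delta)$-expander.

Write $\hat a$ for the first vertex of block $a$. For a set $D$ of blocks, put $\overline D=D\cup(D+1)$. If $D$ contains all breaks, then every walk $a_0\cdots a_r$ in $\Gamma-\overline D$ has a \emph{lift}. This is a walk in $H$ from $\hat a_0$ to $\hat a_r$ that uses at most $r$ jumps and passes through the blocks
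\begin{equation}\label{eq:lift}
 a_0,\ a_1-1,\ a_1,\ \dots,\ a_r-1,\ a_r
\end{equation}
in this order, and through no others. None of these blocks is in $D$. We also use repeatedly that two walks whose ends lie in blocks, and which meet no common block, are vertex-disjoint.

\begin{lemma}[Routing]\label{lem:routing}
Fix $\nu\in[\delta,1/4]$, and let $D\subseteq\mathbb Z_M$ with $|D|\le\gamma\nu M/2$.
\begin{enumerate}
\item[(a)] For any two sets of at least $\nu M$ vertices of $\Gamma-D$, there is a path in $\Gamma-D$ from the first to the second of length at most $2/(\gamma\nu)$.
\item[(b)] There are sets $Z^+,Z^-$, each containing all but at most $\nu M$ vertices of $\Gamma-D$, such that $\Gamma-D$ has a path of length $O(\log M)$ from every vertex of $Z^+$ to every vertex of $Z^-$.
\end{enumerate}
\end{lemma}

The standard proof is in Appendix~\ref{app:routing}.

\subsection{The hub}

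Let $Q$ consist of the first $\lceil\eta K\rceil u$ blocks, divided into \emph{cells} of $u$ consecutive blocks. A \emph{connector} from a cell $\sigma$ to a cell $\sigma'\neq\sigma$ is a path of $H$ from a vertex of $\sigma$ to a vertex of $\sigma'$ that has no internal vertex in $Q$ and meets at most $\log^2M$ blocks. Fix a maximal family of vertex-disjoint connectors with at most one for each ordered pair of cells.

Let $D_1$ consist of the breaks, the first and last block of every cell, and the blocks met by the family. Then $|D_1|=O(K^2\log^2M)=o(M)$.

\begin{lemma}[Complete connection]\label{lem:hub}
There are two sets of at least $\gamma\eta K/8$ cells each such that the family contains a connector from every cell of the first set to every different cell of the second.
\end{lemma}

\begin{proof}
Put $D=\overline{Q\cup D_1}=Q\cup\overline{D_1}$. Since $|D|=(\eta+o(1))M\le\gamma\alpha M/2$, Lemma~\ref{lem:routing}(b) with $\nu=\alpha$ gives sets $Z^+,Z^-$. Let $S^+$ be the set of $a\in Q\setminus\overline{D_1}$ from which $\Gamma$ has a path to $Z^+$ of length at most $4/(\gamma\eta)$ with all later vertices outside $D$.

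Suppose that $|S^+|<\gamma\eta M/8$. Apply Lemma~\ref{lem:routing}(a) with $\nu=\eta/2$ and deleted set $S^+\cup\overline{D_1}$. It gives a path of length at most $4/(\gamma\eta)$ from $Q$ to $Z^+$ that avoids the deleted set. But the last vertex of this path in $Q$ belongs to $S^+$, a contradiction. So $S^+$ meets at least $\gamma\eta K/8$ cells. The same holds for the set $S^-$ defined symmetrically by paths from $Z^-$.

Let $a\in S^+$ and $b\in S^-$ lie in different cells. There is a walk of length $O(\log M)$ from $a$ to $b$ in $\Gamma-\overline{D_1}$ whose internal vertices avoid $D$. Its lift avoids $D_1$ and meets $Q$ only in the blocks $a$, $b-1$ and $b$. Since $b\notin D_1$, the blocks $b-1$ and $b$ lie in the same cell. Thus the lift contains a connector between the two cells that is disjoint from the family. By maximality, the family already has a connector for this pair.
\end{proof}

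Discard the $O(1)$ cells within distance $g$ of an end of $Q$ or of a cell containing a break, where distance is measured in cells. Put $k=\lfloor\gamma\eta K/(100g)\rfloor$. Greedily choose $k$ \emph{entry cells} from the first set of Lemma~\ref{lem:hub} and $k$ \emph{exit cells} from the second, all at mutual distance greater than $2g$. This is possible because the choices rule out at most $2k(4g+1)\le\gamma\eta K/10$ cells in total.

The $g$ cells just before an entry cell form an \emph{in-port}, and the $g$ cells just after an exit cell form an \emph{out-port}. The ports are disjoint paths of $H$. The ports of each kind contain $kgu=(2\delta+o(1))M$ blocks.

Let $D_\star$ consist of the blocks in entry and exit cells and the blocks met by the $k^2$ connectors from entry cells to exit cells. It is disjoint from the ports, and
\begin{equation}\label{eq:dstar}
 |D_\star|\le2ku+o(M)\le(\gamma\delta/16+o(1))M.
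\end{equation}
Form $H^\star$ from $H$ by deleting these blocks and all jumps with an end in them, and adding a vertex $\star$. Add an arc to $\star$ from the last vertex of every in-port, and an arc from $\star$ to the first vertex of every out-port.

\begin{definition}[System]
A \emph{system} $\cS$ is a family of cycles of $H^\star$ that are pairwise disjoint except at $\star$. The vertices $\hat a$ have weight one and all other vertices have weight zero. We write $\wt(\cS)$ for the total weight, and $f(\cS,\lambda)$ for the total weight of the cycles of weight at most $\lambda M$.

A block is \emph{dirty} if it contains an end of a jump used by $\cS$, and \emph{clean} otherwise. The system is \emph{tidy} if it uses at most $K^7$ jumps and meets at most $\sqrt K$ ports.
\end{definition}

A clean block that meets a cycle of $\cS$ lies entirely on that cycle. For a tidy system, only $o(M)$ blocks are dirty or belong to a port that the system meets.

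Every system can be \emph{closed up} into vertex-disjoint cycles of $H$. In each cycle through $\star$, replace $\star$ by a path along the relevant entry cell, through the connector, and along the relevant exit cell. Different cycles use different ports, hence different cells and disjoint connectors. Each cycle meets at most $2u+\log^2M=o(M)$ additional blocks.

\subsection{An initial system}

\begin{lemma}[Initial system]\label{lem:initial}
There is a system of weight at least $(1-\xi/4)M$ that uses $O(K^6)$ jumps and meets no port.
\end{lemma}

\begin{proof}
The blocks outside $Q\cup D_1$ form $q=O(K^2\log^2M)$ maximal runs of consecutive blocks. Each run is a path of $H^\star$. We construct closed walks in $K^3$ rounds. Each round produces at most $q$ \emph{return paths}, each meeting $O(\log M)$ blocks.

In a given round, let $E$ consist of $Q\cup D_1$ and the blocks met by the return paths of earlier rounds. Then $|\overline E|=(\eta+o(1))M$. Apply Lemma~\ref{lem:routing}(b) with $\nu=\alpha$ and deleted set $\overline E$. The set $Z=Z^+\cap Z^-$ has at least $(1-3\alpha)M$ blocks. For each run with at least two blocks in $Z$, let $a$ and $b$ be the first and last such blocks. Follow the run from $\hat a$ to $\hat b$. Then return to $\hat a$ along a path contained in the lift of a path of length $O(\log M)$ in $\Gamma-\overline E$.

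Give every closed walk the coefficient $K^{-3}$. The parts along runs put load at most $1$ on each vertex. Return paths from different rounds are disjoint, so they add load at most $q/K^3=o(1)$. The total weighted load is at least $(1-3\alpha)M-q$. Lemma~\ref{lem:round} gives a system of weight at least $(1-4\alpha)M$. It avoids $Q$ and uses $O(K^3q\log M)=O(K^6)$ jumps.
\end{proof}

\subsection{Shortening the cycles}

The following constants depend only on $\xi$ and $\gamma$:
\begin{equation}
 h=\Bigl\lceil\frac9{\gamma\delta}\Bigr\rceil,\quad
 \beta=\frac{\gamma\delta}{8gh},\quad
 \mu=\frac\beta{3h},\quad
 \theta=\frac{\mu^2}{512},\quad
 \kappa=\Bigl\lceil\frac{200}{\mu\xi\theta}\Bigr\rceil,\quad
 R=\frac{16\kappa^{h+1}}\mu .
\end{equation}

\begin{lemma}[Shortening]\label{lem:short}
Fix $\lambda\in(0,1)$ and let $M$ be sufficiently large. Let $\cS$ be a tidy system with $\wt(\cS)-f(\cS,\lambda)\ge\xi M/4$. Then there is a system $\cS'$ with
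\begin{equation}
 \wt(\cS')\ge\wt(\cS)-\xi\theta M/4,\qquad
 f(\cS',R\lambda)\ge f(\cS,\lambda)+\theta M,
\end{equation}
which uses only $O(1)$ jumps and meets only $O(1)$ ports beyond those of $\cS$.
\end{lemma}

\begin{proof}
Call a cycle of $\cS$ \emph{light} if its weight is at most $\lambda M$, and \emph{heavy} otherwise. If the heavy cycles of weight at most $R\lambda M$ have total weight at least $\theta M$, take $\cS'=\cS$. Assume from now on that they do not.

We will cut the heavy cycles in a bounded number of places. At each cut, the outgoing end is fed from $\star$ and the incoming end is drained to $\star$. The point requiring care is that the draining paths must leave a long stretch after each cut untouched.

\medskip\noindent\emph{Step 1: disjoint tours.}
Let $\Omega$ be the set of clean blocks on heavy cycles, so $|\Omega|\ge\xi M/4-o(M)>3\delta M$. For each heavy cycle, list its clean blocks in order, starting at $\star$ if the cycle contains $\star$. Cut each list into \emph{units} of $u$ consecutive entries, the last possibly shorter. Each port not met by $\cS$ is also a unit, and every remaining block is a unit by itself.

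A \emph{tour} is a closed walk in $H^\star$ of the following form. It leaves $\star$ along an out-port, follows the lift of a walk $a_0\cdots a_r$ with $2r+1\le h$, and returns to $\star$ along an in-port. It must meet $\Omega$, and it must avoid the dirty blocks and the ports met by $\cS$. By \eqref{eq:lift}, a tour meets at most $h$ units. It meets $\cS$ only in $\star$ and in at most $h$ clean blocks.

Take a maximal family of tours no two of which meet the same unit. We claim that it has at least $\beta K$ members. Otherwise, let $E$ consist of $D_\star$, the breaks, the dirty blocks, the ports met by $\cS$, and the units met by the family. By \eqref{eq:dstar},
\[
 |E|\le(\gamma\delta/16+o(1))M+\beta K\cdot h\cdot gu\le\gamma\delta M/4 .
\]
So $|\overline E|\le\gamma\delta M/2$, and the ports of each kind have at least $\delta M$ blocks outside $\overline E$. Apply Lemma~\ref{lem:routing}(a) with $\nu=\delta$. All but at most $\delta M$ vertices of $\Gamma-\overline E$ can be reached from an out-port within $2/(\gamma\delta)$ steps, and all but at most $\delta M$ can reach an in-port within as many steps. Some block of $\Omega$ has both properties. This gives another tour that avoids $E$, a contradiction.

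From now on, a tour means a member of this family. Different tours are disjoint except at $\star$. A \emph{visit} is a maximal subwalk of a tour inside one block of $\Omega$. Each tour has between $1$ and $h$ visits. Its last visit has \emph{rank} $1$, the one before has rank $2$, and so on. The first visits of different tours lie in different units.

\medskip\noindent\emph{Step 2: choosing a scale.}
For $0\le j\le h$, put $s_j=\kappa^{h-j}\lceil\kappa\lambda K\rceil$. Then
\begin{equation}\label{eq:sj}
 \kappa\lambda K\le s_j\le2\kappa^{h+1}\lambda K .
\end{equation}
In each list, form as many disjoint \emph{level-$0$ windows} of $s_0$ consecutive full units as possible. Divide each level-$(j-1)$ window into $\kappa$ level-$j$ windows of $s_j$ consecutive units. There are at most $M/u\le2K$ full units in the lists, so there are $O(1)$ windows.

The heavy cycles of weight at most $R\lambda M$ contain at most $2\theta K+O(1)$ units of the lists. There are fewer than $1/(R\lambda)$ other heavy cycles, and each has at most $s_0$ units outside the windows. By \eqref{eq:sj}, these amount to at most $\mu K/8$ units. Hence at least $\beta K/2$ tours have their first visit in a window.

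Call a level-$j$ window \emph{rich} if at least $K^{j/(h+1)}$ tours have a visit of rank at most $j$ in it. No level-$0$ window is rich. The level-$h$ windows that are not rich contain only $o(K)$ first visits. So at least $\beta K/3$ first visits lie in rich level-$h$ windows. Each of these lies, for some $j\in\{1,\dots,h\}$, in a rich level-$j$ window whose level-$(j-1)$ window is not rich. Fix a value of $j$ that serves at least $\mu K$ of them, and write $s=s_j$.

Call the level-$j$ windows \emph{small} and the level-$(j-1)$ windows \emph{large}. A small window is \emph{marked} if it is rich, contains a first visit, and lies in a large window that is not rich. There are at least $\mu K/s$ marked windows and at most $2K/(\kappa s)$ large windows. A large window is \emph{good} if it contains at least $\mu\kappa/4$ marked windows. The other large windows contain at most $\mu K/(2s)$ marked windows in total. The number $N$ of good windows therefore satisfies
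\begin{equation}\label{eq:N}
 \frac{\mu K}{2\kappa s}\le N\le\frac{2K}{\kappa s}.
\end{equation}

\medskip\noindent\emph{Step 3: feeds and drains.}
Consider a good window with $m\ge\mu\kappa/4\ge4$ marked windows. Among the first $\lceil m/2\rceil$ of them there are two, $\sigma$ before $\sigma'$, whose positions among the small windows differ by at most $4\kappa/m\le16/\mu$. At least $m/4\ge\mu\kappa/16$ small windows follow $\sigma'$ inside the good window.

Choose a tour whose first visit lies in $\sigma'$, and let $y$ be the first vertex of that visit. Shorten the part of the tour from $\star$ to $y$ to a path, called the \emph{feed} of the window. It meets the heavy cycles only in its ends. The \emph{protected path} of the window runs along the heavy cycle from $y$ to the end of the good window. Its weight is at least $L:=\mu\kappa su/16$. By \eqref{eq:N},
\begin{equation}\label{eq:NL}
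 NL\ge\mu^2Ku/32\ge8\theta M .
\end{equation}

Only $O(K^{(j-1)/(h+1)})$ tours have a visit of rank at most $j-1$ in a good window, because good windows are not rich. Exclude these tours. Since $\sigma$ is rich, an unbounded number of the remaining tours have a visit of rank at most $j$ in $\sigma$. Choose $\kappa$ of them, and let $x_1,\dots,x_\kappa$ be the last vertices of these visits. Shorten the part of the $i$th tour from $x_i$ to $\star$ to a path, called the $i$th \emph{drain} of the window.

Do this for all good windows. Only $O(1)$ tours are needed, so we can use different tours for all feeds and drains. No drain meets a protected path: it starts in a window $\sigma$, its later visits have rank at most $j-1$ and so avoid all good windows, and it avoids the dirty blocks.

\medskip\noindent\emph{Step 4: rerouting.}
For each $i\in\{1,\dots,\kappa\}$, modify the heavy cycles as follows. In every good window, replace the subpath from $x_i$ to $y$ by the $i$th drain followed by the feed. This turns the heavy cycles into closed walks. Give all of them, for all $i$, the coefficient $1/\kappa$.

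The heavy cycles and feeds put load at most $1$ on each vertex other than $\star$, and the drains add at most $1/\kappa$. Each replaced subpath spans at most $17/\mu$ small windows. So, for each $i$, the replaced subpaths have total weight at most
\[
 17Nsu/\mu+o(M)\le35M/(\mu\kappa),
\]
where the term $o(M)$ accounts for dirty blocks. Apply Lemma~\ref{lem:round} with $\rho=1+1/\kappa$, counting only the weight of vertices on heavy cycles. We obtain a system $\cS_1$ that misses at most $36M/(\mu\kappa)$ of that weight.

By \eqref{eq:sj} and \eqref{eq:N}, the number of chosen tours is at most $N(\kappa+1)\le4/(\kappa\lambda)$. Each meets at most $h$ light cycles outside $\star$. Discard those light cycles; their total weight is at most $4hM/\kappa\le2M/(\mu\kappa)$. Let $\cS'$ consist of $\cS_1$ and the remaining light cycles. This is a system, and the total loss is at most $38M/(\mu\kappa)\le\xi\theta M/4$. Its new jumps and ports all come from the $O(1)$ chosen tours.

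\medskip\noindent\emph{Step 5: the gain.}
Consider the union of the closed walks of Step 4. On a feed followed by its protected path, every vertex other than $\star$ has only one entering and one leaving arc in this union. Hence a cycle of $\cS_1$ that meets a protected path contains all of it, together with its feed. A cycle leaves $\star$ at most once, so it contains at most one protected path.

The weight missed by $\cS_1$ is less than $NL/2$, by \eqref{eq:NL}. So at least $N/2$ different cycles of $\cS_1$ contain a protected path. At most $N/4$ of them have weight greater than $4M/N$. By \eqref{eq:N} and \eqref{eq:sj},
\[
 \frac{4M}N\le\frac{8s_{j-1}M}{\mu K}\le R\lambda M .
\]
Therefore $f(\cS_1,R\lambda)\ge NL/4\ge2\theta M$. The discarded light cycles weigh at most $\theta M$, so $f(\cS',R\lambda)\ge f(\cS,\lambda)+\theta M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
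Put $\lambda_i=\frac\xi2R^{\,i-\lceil1/\theta\rceil}$, and let $\cS_0$ be the system of Lemma~\ref{lem:initial}. As long as $\wt(\cS_i)-f(\cS_i,\lambda_i)\ge\xi M/4$, obtain $\cS_{i+1}$ from Lemma~\ref{lem:short} with $\lambda=\lambda_i$. Since $i\theta M\le f(\cS_i,\lambda_i)\le M$, the process stops at some $i\le1/\theta$. All systems in this bounded sequence are tidy when $M$ is large.

The final system has weight at least $(1-\xi/2)M$. Its cycles of weight at most $\lambda_iM\le\xi M/2$ have total weight at least $(1-3\xi/4)M$. Keep these cycles and close them up. There are only $o(M)$ dirty blocks, so the resulting cycles of $H$ contain at least $(1-\xi)M$ whole blocks, and each meets at most $\xi M/2+o(M)\le\xi M$ blocks.
\end{proof}

\section{The Separation Algorithm}\label{sec:sep}

Fix $\eps\in(0,1]$. This section treats the range
\begin{equation}\label{eq:range}
 (1+\eps)t<T\le2t .
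\end{equation}
By Lemma~\ref{lem:shape}, a minimum solution then consists of at most $2/\eps$ cycles, each longer than $\eps t$. In particular, $\ell_c>\eps t$.

\subsection{Patterns and partial embeddings}

A \emph{pattern} $\Pi$ is a disjoint union of at most $2/\eps$ directed cycles, with lengths in $[2,\ell_c]$ and total length in $[t,2t]$. We call its vertices \emph{nodes}. A \emph{partial embedding} is an injective map $\psi$ from a set of nodes to $V$ that sends every arc within its domain to an arc of $G$. We require the domain to meet every cycle of $\Pi$. The nodes outside the domain are \emph{free}, and they form paths called \emph{gaps}. An \emph{embedding} has no free nodes, and its image is a solution.

\begin{lemma}[Extension]\label{lem:extend}
Given $\psi$, a set $X$ of free nodes and a set $U\subseteq V$, one can extend $\psi$ to a partial embedding on $\dom\psi\cup X$ that maps $X$ into $U$, or decide that this is impossible, in deterministic time $2^{|X|+o(|X|)}n^{O(1)}$.
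\end{lemma}

\begin{proof}
The set $X$ induces paths. List its nodes path by path, and create one layer for each. The layer of a node contains the vertices of $U$ that are not used by $\psi$ and that have the required arcs to and from the images of its neighbors in $\dom\psi$. Join consecutive layers by the arcs of $G$ if the two nodes are consecutive on a path, and completely otherwise. Add a source and a sink, label each arc entering a layer by its head, and apply Theorem~\ref{thm:drs}.
\end{proof}

Choose $\gamma\in(0,1]$ so small that
\begin{equation}\label{eq:gamma}
 \binom{x+\lfloor4\gamma x\rfloor}{x}\le2^{\eps x}\qquad\text{for all }x\ge1 .
\end{equation}
Put $\xi=\eps/8$, and take $\delta\le1$ from Theorem~\ref{thm:cover}. For $p\ge1$, let $M_1(p)$ be an integer that is at least the corresponding $M_0$ and at least $2p/(\xi\gamma\delta)$.

Suppose that $\psi$ has at most $p$ gaps, and that its set $I$ of free nodes satisfies $|I|>(1+\eps)t$ and $|I|\ge M_1(p)$. Put $b=\lfloor|I|/M_1(p)\rfloor$. Cut each gap into \emph{blocks} of $b$ consecutive nodes, the last possibly shorter. The number $M$ of blocks satisfies $M_1(p)\le M\le3M_1(p)$. Since $(M-p)b\le|I|\le Mb$ and $p\le\xi M$, we have
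\begin{equation}\label{eq:Mb}
 (1+\eps)t<Mb\le\frac{2t}{1-\xi}\le2(1+\eps)t\le4t .
\end{equation}
Put $r=\lceil b/M^2\rceil$. The \emph{checkpoints} of a block are its first node, its last node, and every $r$th node. There are $O(M^3)$ checkpoints in total.

\subsection{A separable part}

\begin{lemma}[Separation]\label{lem:sep}
Assume \eqref{eq:range}, and let $\psi$ as above extend to an embedding $\phi$. Then there are a union $X$ of blocks and a set $D\subseteq V\setminus\phi(X)$ with
\begin{equation}
 \delta t/2\le|X|\le(1+\eps)t,\qquad |D|\le4\gamma|X|,
\end{equation}
and with the following property. Let $\psi'$ be any extension of $\psi$ to a partial embedding on $\dom\psi\cup X$ that agrees with $\phi$ on the checkpoints in $X$ and satisfies $\psi'(X)\cap D=\varnothing$. Then $\psi'$ extends to an embedding.
\end{lemma}

\begin{proof}
The images of the blocks under $\phi$ are disjoint paths of $G$. Number them gap by gap, and declare the last block of each gap a break. Consider the paths of $G$ of length at most $r$ that lead from one block to another and have no internal vertex in $\phi(I)$. Choose as jumps a maximal internally disjoint family of such paths, with at most one for each ordered pair of blocks. This defines an $M$-block digraph $H$ in $G$ with at most $p$ breaks. The set $D_0$ of internal vertices of jumps has size at most $M^2(r-1)\le b$.

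Suppose that the jump digraph is a $(\gamma,\delta)$-expander. By Theorem~\ref{thm:cover} and \eqref{eq:Mb}, $G$ has disjoint cycles of total length at least
\[
 ((1-\xi)M-p)b\ge(1-2\xi)Mb\ge(1-\eps/4)(1+\eps)t\ge t,
\]
each of length at most $\xi Mb+b\le2\xi Mb\le\eps t<\ell_c$. A minimal subfamily of total length at least $t$ is a solution of size less than $(1+\eps)t<T$. This is a contradiction.

So some set $\mathcal X$ of blocks with $\delta M\le|\mathcal X|\le M/2$ has fewer than $\gamma|\mathcal X|$ out-neighbors, or fewer than $\gamma|\mathcal X|$ in-neighbors, outside $\mathcal X$. We treat out-neighbors; the other case follows by reversing all arcs. Let $X$ be the set of nodes in these blocks. Let $D$ consist of $D_0$ and the vertices of the out-neighboring blocks outside $\mathcal X$. As $p\le\delta M/2$ and $\gamma\delta M\ge1$,
\[
 |X|\ge|\mathcal X|b/2\ge\delta t/2,\qquad
 |X|\le Mb/2\le(1+\eps)t,\qquad
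 |D|\le2\gamma|\mathcal X|b\le4\gamma|X| .
\]

Given $\psi'$, extend it by $\phi$ on $I\setminus X$. Every arc of $\Pi$ between $X$ and $I\setminus X$ meets $X$ in a checkpoint, so all arcs are preserved. It remains to prove injectivity.

Suppose that $\psi'(v)\in\phi(I\setminus X)$ for some $v\in X$. Then $v$ is not a checkpoint. The image under $\psi'$ of the stretch from the preceding checkpoint to $v$ is a path of length at most $r$ from $\phi(X)$ to $\phi(I\setminus X)$ that avoids $D$. It has a subpath from $\phi(X)$ to $\phi(I\setminus X)$ with no internal vertex in $\phi(I)$. This subpath avoids $D_0$, so by maximality there is already a jump between its two end blocks. Its last vertex therefore lies in an out-neighboring block, and so in $D$. This contradiction completes the proof.
\end{proof}

\subsection{The recursive algorithm}

Algorithm~\ref{alg:complete} does not know $\phi$, $X$ or $D$. It enumerates $X$ and the images of its checkpoints, and it uses a universal family to avoid $D$.

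\begin{algorithm}[ht]
\caption{\textsc{Complete}$(\psi,p)$}\label{alg:complete}
\begin{algorithmic}[1]
\Require A partial embedding $\psi$ with at most $p$ gaps and free set $I$
\If{$|I|\le(1+\eps)t$}
 \State apply Lemma~\ref{lem:extend} to $I$ and $V$; output the embedding if one is found
\Else
 \State form the blocks and checkpoints, using $M_1(p)$
 \For{each union $X$ of blocks with $\delta t/2\le|X|\le(1+\eps)t$}
  \For{each extension of $\psi$ to a partial embedding on the checkpoints in $X$}
   \For{each $U\in\mathcal U_{|X|,\lfloor4\gamma|X|\rfloor}$}
    \State try to map the rest of $X$ into $U$ by Lemma~\ref{lem:extend}
    \State if this gives a partial embedding $\psi'$, call \textsc{Complete}$(\psi',3M_1(p))$
   \EndFor
  \EndFor
 \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Intermediate range]\label{lem:middle}
There is a deterministic algorithm running in time $2^{(1+3\eps)t+o(t)}n^{O_\eps(1)}$ that finds a solution in every yes-instance satisfying \eqref{eq:range}.
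\end{lemma}

\begin{proof}
Put $p_0=\lceil2/\eps\rceil$ and $p_{i+1}=3M_1(p_i)$. Enumerate the $t^{O(1/\eps)}$ patterns and the $n^{O(1/\eps)}$ partial embeddings $\psi$ that fix one node of each cycle. For each, call \textsc{Complete}$(\psi,p_0)$.

Every recursive call fixes at least $\delta t/2$ further nodes, so the depth is at most $4/\delta$. The nodes that remain free are unions of at most $3M_1(p)$ blocks, so a call at depth $i$ has at most $p_i$ gaps. All values $p_i$ and $M_1(p_i)$ that occur are bounded in terms of $\eps$. We may assume that $t$ exceeds them, since otherwise Theorem~\ref{thm:exact}, applied to all $k\in[t,2t]$, takes polynomial time. Thus the blocks are always defined.

Every output is a solution. For completeness, note that one of the initial maps extends to an embedding, by Lemma~\ref{lem:shape}. Consider any call with $|I|>(1+\eps)t$ whose argument extends to an embedding $\phi$, and take $X$ and $D$ from Lemma~\ref{lem:sep}. Some iteration chooses this $X$, maps its checkpoints as $\phi$ does, and chooses a set $U$ that contains $\phi(X)$ and avoids $D$. In that iteration an extension exists, namely the restriction of $\phi$. By Lemma~\ref{lem:sep}, whichever extension is returned again extends to an embedding. So some branch reaches line 2 and succeeds there.

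Each call has $O_\eps(1)$ choices of $X$. For each choice, Theorem~\ref{thm:lop} and \eqref{eq:gamma} bound the number of iterations by $2^{\eps|X|+o(t)}n^{O_\eps(1)}$. The sets $X$ along a branch are disjoint, so their sizes sum to at most $2t$. As the depth is bounded, the total number of iterations is at most $2^{2\eps t+o(t)}n^{O_\eps(1)}$. Every use of Lemma~\ref{lem:extend} involves at most $(1+\eps)t$ nodes, which gives the stated time.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}[Deterministic Kidney Exchange]\label{thm:main}
For every fixed $\eps>0$, \KEP{} can be solved deterministically in time
\begin{equation}
 (2+\eps)^t\,n^{O_\eps(1)} .
\end{equation}
The caps $\ell_p$ and $\ell_c$ are part of the input, and the algorithm returns a solution if one exists.
\end{theorem}

\begin{proof}
Choose a rational $\eps'\in(0,1]$ with $2^{1+3\eps'}<2+\eps$. Apply Theorem~\ref{thm:exact} to every integer $k\in[t,(1+\eps')t]$. Then run the algorithm of Lemma~\ref{lem:middle} with parameter $\eps'$, and the algorithm of Lemma~\ref{lem:long}. Return any solution found, and answer no if none is found.

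In a yes-instance, the three stages succeed when $T\le(1+\eps')t$, when $(1+\eps')t<T\le2t$, and when $T>2t$, respectively. The total time is $2^{(1+3\eps')t+o(t)}n^{O_\eps(1)}$, which is within the claimed bound.
\end{proof}

\paragraph{Where the improvement comes from.}
We use the same data structure as \cite{Nguyen}, but its budget never exceeds $(1+\eps')t$, except when $t$ is bounded by a constant. A solution with nearly $2t$ vertices is found in several pieces. The costs of the pieces add, and only the small costs of the universal families multiply. The dependence of the polynomial on $\eps$ comes from enumerating patterns and checkpoint images.

\subsection{Cardinality-first weighted optimization}

Theorem~\ref{thm:exact} already solves the exact-cardinality weighted problem with base $2$ and a polynomial of absolute degree. Theorem~\ref{thm:main} lets us certify the maximum cardinality as well.

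\begin{corollary}[Cardinality-first additive utility]\label{cor:lex}
Let $\tau$ be the maximum size of a feasible packing. For every fixed $\eps>0$, a feasible packing of size $\tau$ with maximum utility can be computed deterministically in time $(2+\eps)^\tau n^{O_\eps(1)}$.
\end{corollary}

\begin{proof}
Run Theorem~\ref{thm:main} with targets $1,2,\dots$ until the first negative answer, which occurs at $\tau+1$. Then apply Theorem~\ref{thm:exact} with $k=\tau$.
\end{proof}

\section{Conclusion}

Kidney Exchange can be solved deterministically with any fixed exponential base greater than $2$. The reason is that a minimum solution which substantially overshoots the target can be computed in pieces. Two questions remain. We do not know whether time $2^{t+o(t)}n^{O(1)}$ is possible with a polynomial of absolute degree. Also, our arguments replace long cycles by packings of shorter ones, so they give no new bound for Long Directed Cycle. It would be interesting to know whether a similar dichotomy applies to that problem.

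\appendix

\section{Proof of the Exact-Size Theorem}\label{app:exact}

We prove Theorem~\ref{thm:exact}. Assume $k\le n$, number the altruists $b_1,\dots,b_{|B|}$, and let $W$ be the largest utility. We build a digraph $\Delta$ of polynomial size. Each node records the number $j\le k$ of transplants so far and the index $i$ of the last altruist used, initially $0$. It also records either that no component is open, or the start vertex, current vertex and length of the open component. There are three kinds of transition.
\begin{enumerate}
\item If no component is open, open a chain at some $b_{i'}$ with $i'>i$ and replace $i$ by $i'$, or open a cycle at any vertex outside $B$.
\item Extend the open component along an arc $(v,v')$ leaving its current vertex, provided its cap is respected. This increases $j$ by one, carries the label $v'$, and costs $W-w(v,v')$.
\item End the open component, provided it has positive length and, if it is a cycle, its current vertex is its start vertex.
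\end{enumerate}
Transitions of the first and third kinds have no label and no cost. Every component increases $j$, so $\Delta$ is acyclic.

Consider the paths from the initial node to the nodes with $j=k$ and no open component. Each describes a family of walks with $k$ arcs in total, and its labels are the heads of those arcs. The altruists used are distinct, and no altruist is a head. Every other vertex of the walks is a head. Hence the labels are distinct exactly when the walks form a feasible packing.

Conversely, every feasible packing of size $k$ arises in this way, by listing its chains in increasing order of their altruists. The cost of the path is $kW$ minus the utility of the packing. Add a common sink and apply Theorem~\ref{thm:drs}. \qed

\section{Proof of the Routing Lemma}\label{app:routing}

We prove Lemma~\ref{lem:routing}. Since $|D|\le\gamma\nu M/2$, every vertex set $X$ of $\Gamma-D$ with $\nu M\le|X|\le M/2$ has at least $\gamma|X|/2$ out-neighbors in $\Gamma-D-X$, and at least as many in-neighbors.

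\paragraph{Part (a).}
In $\Gamma-D$, the out-ball around the first set gains at least $\gamma\nu M/2$ vertices per step until its size exceeds $M/2$. This takes at most $\lfloor1/(\gamma\nu)\rfloor$ steps. The same holds for the in-ball around the second set, and the two balls then intersect.

\paragraph{Part (b).}
Let $X$ be a largest vertex set of $\Gamma-D$ that has size at most $M/2$ and at most $\gamma|X|/4$ out-neighbors in $\Gamma-D-X$. The empty set qualifies, and $|X|<\nu M$ by the observation above. Let $Z^+$ be the vertex set of $\Gamma-D-X$.

Every nonempty $Y\subseteq Z^+$ with $|Y|\le\nu M$ has more than $\gamma|Y|/4$ out-neighbors in $Z^+\setminus Y$. Otherwise $X\cup Y$, which has size at most $2\nu M\le M/2$, would contradict the choice of $X$. Hence every vertex of $Z^+$ reaches at least $\nu M$ vertices of $\Gamma-D$ within $O(\log M)$ steps. Define $Z^-$ symmetrically, so that each of its vertices is reached from at least $\nu M$ vertices within $O(\log M)$ steps. Part (a) joins the two balls. \qed

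\end{document}
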